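# FedProbe: The Minimax Round Complexity of Composite Federated Learning at Every Order of Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated methods compute $K$ stochastic gradients per client between communications. This paper determines how many rounds this local work can save, up to logarithms in the number of clients. The results cover non-convex and convex composite objectives, every order of smoothness, and unbounded gradient heterogeneity. If the noise variance is $\sigma^2$ and the $p$-th derivatives are $H$-Lipschitz, local work lowers the effective smoothness constant to $H^{1/p}(\sigma/\sqrt K)^{1-1/p}$, plus terms for Hessian dissimilarity and finite $K$. The rates are attained by FedProbe, a primal-only method that measures a gradient difference over a long distance and interpolates it back to a short local step. The matching lower bounds hold for all randomized algorithms. The homogeneous convex case with $p=2$ closes the gap left by Woodworth, Bullins, Shamir and Srebro: their lower bound is the minimax rate.

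**Index Terms:** Federated learning, composite optimization, intermittent communication, higher-order smoothness, minimax complexity.

## I. Introduction

In composite federated learning (FL), $N$ clients and a server solve
$$\min_{z\in\mathbb R^d}\ \phi(z)=f(z)+h(z),\qquad f=\frac1N\sum_{i=1}^Nf_i, \tag{1}$$
where $f_i$ is the loss of client $i$ and $h$ is a possibly non-smooth regularizer. Training takes $R$ rounds, each with $K$ stochastic gradients per client. The purpose of local computation is to make $R$ small. Three problems stand in the way of knowing how small it can be.

**P1: Local Steps Only Reduce Noise in Composite Guarantees.** FedCanon [1] combines local steps, control variates and one proximal mapping per round. Its guarantee stops at a steady-state error, and its authors ask for a primal-only method with arbitrary precision under unbounded heterogeneity. FedNMap [2] achieves this in $O(L\Delta/\epsilon^2+L\Delta\sigma^2/(NK\epsilon^4))$ rounds, plus an initialization term. Here $L$ is the smoothness constant and $\Delta$ is the initial gap. This is also the rate of minibatch proximal SGD, which takes no local steps.

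**P2: An Open Gap for Smoother Losses.** For homogeneous smooth convex problems, Woodworth et al. [3] proved that no method substantially beats the better of accelerated minibatch SGD and accelerated single-machine SGD. A Lipschitz Hessian changes this, as FedAC [4] shows. With Hessian constant $H$ and initial distance $B$, the lower bound of [3] is, up to logarithms,
$$\frac{LB^2}{K^2R^2}+\frac{\sigma B}{\sqrt{NKR}}+\min\Big\{\frac{LB^2}{R^2},\ \frac{\sqrt{H\sigma}\,B^2}{K^{1/4}R^2},\ \frac{\sigma B}{\sqrt{KR}}\Big\}, \tag{2}$$
provided the second term is at most $LB^2$. The guarantee of FedAC instead contains $(H\sigma^2B^5/(KR^4))^{1/3}$. For unit constants, large $N$ and $K=R^2$, the best of these upper bounds is $R^{-2}$, while (2) is $R^{-5/2}$. To the author's knowledge, this gap has remained open.

**P3: Variance Reduction Relies on Stronger Oracles.** Local steps help when clients have similar Hessians and can estimate gradient differences accurately. Existing methods obtain such estimates by evaluating one smooth sample at two points [5], [6], or from stochastic Hessian-vector products [7]. The bounded-variance model of [1]–[3] provides neither.

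**TABLE I: Comparison with Related Work**

| Method | Composite | Non-convex | Bounded-variance gradients suffice | Rate can beat minibatching |
|---|---|---|---|---|
| FedCanon [1], FedNMap [2] | yes | yes | yes | no |
| FedAC [4] | no | no | yes | yes |
| BVR-L-SGD [5], CE-LSGD [6] | no | yes | no | yes |
| FedSN [7] | no | no | no | yes |
| This paper | yes | yes | yes | yes, with matching lower bounds |

**Contributions.**

- **Variance reduction from independent queries.** A *wide probe* estimates a gradient difference with error proportional to the length of the step, without any smoothness of the samples (P3).
- **The minimax rate for non-convex composite FL.** Theorems 1 and 4 determine the round complexity in all parameters, within a factor $\log N$. For similar clients, unit constants, large $N$ and $K\le\epsilon^{-2}$, local steps save a factor $K^{(p-1)/(2p)}$ (P1).
- **The minimax rate for convex composite FL.** Theorems 3 and 4 determine the optimal error within a factor $\log^2N$. In particular, (2) is attained with no logarithmic loss (P2).

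**Notation.** Norms are Euclidean or the induced operator norms, and $[N]=\{1,\dots,N\}$. Positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on $p$ and may change between lines. We read $0\cdot\infty$ as $0$.

## II. Proposed Algorithm

### A. Problem Formulation

Fix integers $N\ge2$, $K\ge1$ and $p\ge2$, and an initial point $z^0\in\operatorname{dom}h$. Write $\phi^*=\inf\phi$.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz and each $\nabla^pf_i$ is $H$-Lipschitz, where $H\in(0,\infty]$. The value $H=\infty$ means that the second condition is dropped.

**Assumption 2.** Each $\nabla(f_i-f)$ is $\delta$-Lipschitz, where $0\le\delta\le2L$.

Assumption 2 always holds with $\delta=2L$. No bound on $\|\nabla f_i-\nabla f\|$ is imposed.

**Assumption 3.** The function $h$ is known, proper and closed, and $h+\frac L2\|\cdot\|^2$ is convex.

This includes convex constraints and the $\ell_1$ norm. It also includes MCP and SCAD, after enlarging $L$ if necessary.

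**Assumption 4.** A query of client $i$ at $x$ returns a freshly and independently drawn vector with mean $\nabla f_i(x)$ and variance at most $\sigma^2$, where $\sigma>0$.

An *$R$-round algorithm* is any randomized procedure of the following kind. In each round, every client makes at most $K$ adaptive queries, after which all information may be shared. The output must lie in $\operatorname{dom}h$.

As in [1], stationarity is measured by the proximal gradient
$$G(z)=\alpha^{-1}\big(z-\operatorname{prox}_{\alpha h}\{z-\alpha\nabla f(z)\}\big),\qquad \alpha=1/(4L).$$
The rates involve the quantities
$$s=\frac\sigma{\sqrt K},\qquad w(r)=\Big(\frac rH\Big)^{1/p},\qquad \lambda(r)=H^{1/p}r^{1-1/p},\qquad \Lambda(r)=\min\{L,\lambda(r)\}.$$
The function $\Lambda$ is nondecreasing and $\Lambda(r)/r$ is nonincreasing. For finite $H$, we have $Hw(r)^{p-1}=r/w(r)=\lambda(r)$.

### B. The FedProbe Algorithm

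Let $F$ be either some $f_i$, with oracle variance $\sigma_F^2=\sigma^2$, or $f$, with $\sigma_F^2=\sigma^2/N$. In the second case, one reply is the average of one reply from each client. Let $\bar g_n(x)$ be the mean of $n$ fresh replies at $x$.

**Wide probes.** Let $\mathcal P_0,\dots,\mathcal P_{p-1}$ be the Lagrange polynomials for the nodes $0,\dots,p-1$. For a width $w\ge0$, estimate $\nabla F(x+u)-\nabla F(x)$ by
$$D(x,u;w,n)=\begin{cases}0,&u=0,\\[2pt] \displaystyle\sum_{j=0}^{p-1}\Big[\mathcal P_j\Big(\frac{\|u\|}w\Big)-\mathcal P_j(0)\Big]\,\bar g_n\Big(x+\frac{jw\,u}{\|u\|}\Big),&0<\|u\|<w,\\[4pt] \bar g_n(x+u)-\bar g_n(x),&\text{otherwise.}\end{cases} \tag{3}$$
For $p=2$, the middle case measures a difference at distance $w$ and multiplies it by $\|u\|/w$. With $K$ queries, the error per unit of $\|u\|$ is of order $s/w+Hw^{p-1}$. The choice $w=w(s)$ balances these two terms at $\lambda(s)$.

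**Trackers.** A tracker with period $q$ and accuracy $r$ follows a sequence $x_0,x_1,\dots$ that is revealed one point at a time. With $n=\lceil\sigma_F^2/(qr^2)\rceil$, it outputs
$$e_j=\begin{cases}\bar g_{qn}(x_j),&q\text{ divides }j,\\ e_{j-1}+D(x_{j-1},x_j-x_{j-1};w(r),n),&\text{otherwise.}\end{cases}$$

> **Algorithm 1: FedProbe**
>
> For $t=0,\dots,T-1$:
>
> 1. **On all clients.** Advance a global tracker for $f$ to $z^t$. Call its output $v^t$.
> 2. **On one client $i$, chosen arbitrarily.** Set $x^{t,0}=z^t$ and start a new local tracker for $f_i$. For $k=0,\dots,m-1$, obtain its output $e^{t,k}$ at $x^{t,k}$ and set
> $$x^{t,k+1}=\operatorname{prox}_{\alpha h}\{x^{t,k}-\alpha(e^{t,k}+v^t-e^{t,0})\}.$$
> 3. **On the server.** Broadcast $z^{t+1}=x^{t,m}$.
>
> Output a uniformly random $x^{t,k}$ with $t<T$ and $k<m$.

The vector $v^t-e^{t,0}$ is a control variate. Models are never averaged, so sparsity produced by the proximal mapping is preserved. A phase that needs more than $K$ queries is spread over several rounds.

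### C. An Accelerated Variant for Convex Problems

Acceleration amplifies bias, so probes cannot drive the server's momentum. In the following variant they only guide the local search. Each client then takes fresh unbiased gradients at the points it visited, and the server uses those.

> **Algorithm 2: FedProbe II**
>
> **Input:** $\Gamma,w,\beta,T$. Set $x^0=z^0$, $m=\lceil\sqrt{L/\Gamma}\rceil$, $n=\lceil K/m\rceil$, $\theta_k=\frac2{k+1}$ and $\omega_k=\frac{2k}{m(m+1)}$.
>
> For $t=1,\dots,T$, write $x=x^{t-1}$, $z=z^{t-1}$, $\tau=\frac2{t+1}$, $b=\frac\beta t$ and $y=(1-\tau)x+\tau z$.
>
> 1. **On all clients.** Make $K$ queries at $y$. The server broadcasts the overall mean $g$.
> 2. **On each client $i$.** Set $\zeta_0=\bar\zeta_0=z$. For $k=1,\dots,m$, using probes of $f_i$, compute
> $$\begin{aligned}\hat\zeta_k&=(1-\theta_k)\bar\zeta_{k-1}+\theta_k\zeta_{k-1},\qquad d_k=D(y,\tau(\hat\zeta_k-z);w,n),\\ \zeta_k&=\arg\min_\zeta\Big\{\langle g+d_k,\zeta\rangle+h(\zeta)+\tfrac b2\|\zeta-z\|^2+\tfrac b{2\omega_k}\|\zeta-\zeta_{k-1}\|^2\Big\},\\ \bar\zeta_k&=(1-\theta_k)\bar\zeta_{k-1}+\theta_k\zeta_k.\end{aligned}$$
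> Then send $z_i=\bar\zeta_m$ and $v_i=\sum_k\omega_k\,\bar g_n(y+\tau(\hat\zeta_k-z))$.
> 3. **On the server.** Set $x^t=(1-\tau)x+\frac\tau N\sum_iz_i$ and $z^t=\operatorname{prox}_{h/(8b)}\{z-\frac1{8bN}\sum_iv_i\}$.
>
> Output $x^T$.

Each $\zeta_k$ costs one proximal mapping. Both algorithms exchange $O(1)$ vectors per client per round.

## III. Convergence Analysis

The first two lemmas control the estimators. They are proved in Appendix C.

**Lemma 1.** The probe (3) has bias at most $Hw^{p-1}\|u\|$. Its variance is at most $C\sigma_F^2\|u\|^2/(nw^2)$ if $w>0$, and at most $2\sigma_F^2/n$ if $w=0$.

**Lemma 2.** Run a tracker on adaptively chosen points $x_0,\dots,x_{J-1}$, where $J\ge q$. Put $\xi_j=e_j-\nabla F(x_j)$ and $j'=q\lfloor j/q\rfloor$. Then $\mathbb E\|\xi_{j'}\|^2\le r^2$ and
$$\sum_{j=0}^{J-1}\mathbb E\|\xi_j-\xi_{j'}\|^2\le C(q-1)^2\lambda(r)^2\sum_{j=1}^{J-1}\mathbb E\|x_j-x_{j-1}\|^2 .$$
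The tracker uses $O\big(J+J\sigma_F^2/(qr^2)\big)$ replies.

### A. Convergence under General Non-Convex Settings

Define
$$\mathcal R=1+\frac{s^2}{N\epsilon^2}+\frac\Delta{\epsilon^2}\left[\delta+\frac LK+\frac{\Lambda(\epsilon)s^2}{N\epsilon^2}+\min\Big\{\Lambda(s),\frac{\Lambda(\epsilon)s^2}{\epsilon^2}\Big\}\right]. \tag{4}$$

**Theorem 1.** Suppose that Assumptions 1–4 hold, $\mathbb E\phi(z^0)-\phi^*\le\Delta$, and $\epsilon^2\le L\Delta$. With the parameters of Appendix D, Algorithm 1 returns $\hat z$ with $\mathbb E\|G(\hat z)\|^2\le\epsilon^2$. It uses $O(\mathcal R)$ rounds and $O(L\Delta/\epsilon^2)$ proximal mappings in total.

**Remark 1.** For $H=\infty$ and $\delta=2L$, (4) reduces to the known minibatch rate in P1. For $p=2$ and $\epsilon\le s$, it is at most
$$1+\frac{\sigma^2}{NK\epsilon^2}+\frac{\Delta\sqrt H\,\sigma^2}{NK\epsilon^{7/2}}+\frac\Delta{\epsilon^2}\Big(\delta+\frac LK+\frac{\sqrt{H\sigma}}{K^{1/4}}\Big).$$
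The number of proximal mappings is that of noiseless proximal gradient descent, independently of $N$, $K$ and $\sigma$.

### B. Convergence under the PL Condition

**Theorem 2.** Suppose that Assumptions 1–4 hold, $\phi(z^0)-\phi^*\le\Delta$, and $\|G(z)\|^2\ge2\mu(\phi(z)-\phi^*)$ on $\operatorname{dom}h$, where $0<\mu\le L$. For $0<\Delta'\le\Delta/2$, restarted FedProbe reaches expected gap $\Delta'$ within
$$O\left(\Big(1+\frac{\delta+L/K+\Lambda(s)}\mu\Big)\log\frac\Delta{\Delta'}+\frac{\sigma^2}{NK\mu\Delta'}\Big(1+\frac{\Lambda(\sqrt{\mu\Delta'})}\mu\Big)\right)$$
rounds.

### C. Convergence under Convexity

Algorithm 2 is used with one of two settings:

- **Wide:** $\Gamma=\delta+L/K^2+\Lambda(s)$, $\ w=w(s)$, $\ \varsigma=s/\sqrt N$.
- **Plain:** $\Gamma=\delta+L/K^2$, $\ w=0$, $\ \varsigma=s$.

In both, $\beta=C_0\Gamma+\varsigma T^{3/2}/B$ for a large constant $C_0$. Within an iteration, define
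$$P_i(\zeta)=\tau^{-1}\big[f_i(y+\tau(\zeta-z))-f_i(y)\big]-\langle\nabla f_i(y),\zeta-z\rangle.$$
Then $d_k$ is a probe estimate of $\nabla P_i(\hat\zeta_k)$. The next lemma shows that the local search certifies its progress in terms of the true gradients.

**Lemma 3.** Suppose that Assumptions 1–4 hold and that $f_i$ and $h$ are convex. There exist an affine function $\ell_i\le P_i$ with slope $\sum_k\omega_k\nabla P_i(\hat\zeta_k)$, and random variables $V_i\ge\|z_i-z\|^2$ and $Z_i$, such that for all $\zeta$ simultaneously,
$$P_i(z_i)+\langle g,z_i-\zeta\rangle+h(z_i)+\tfrac b2V_i\le\ell_i(\zeta)+h(\zeta)+2b\|\zeta-z\|^2+Z_i. \tag{5}$$
Moreover, $\mathbb EZ_i\le\frac b4\mathbb EV_i+C\varsigma^2/b$.

Define
$$\mathcal E=\Big(\delta+\frac L{K^2}\Big)\frac{B^2}{R^2}+\frac{sB}{\sqrt{NR}}+\min\Big\{\frac{\Lambda(s)B^2}{R^2},\frac{sB}{\sqrt R}\Big\}. \tag{6}$$

**Theorem 3.** Suppose that Assumptions 1–4 hold, all $f_i$ and $h$ are convex, and $\phi$ has a minimizer within distance $B$ of $z^0$. Let $R\ge2p+3$ and $T=\lfloor R/(2p+3)\rfloor$. Use the wide setting if the first entry of the minimum in (6) is smaller, and the plain setting otherwise. Then Algorithm 2 takes at most $R$ rounds and
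$$\mathbb E\phi(x^T)-\phi^*=O(\mathcal E).$$

For $p=2$ and $\delta=0$, (6) is exactly (2).

## IV. Lower Bounds

**Theorem 4.** Fix $L,H,\delta,\sigma,N,K,R$. The following statements hold for every $R$-round algorithm, once $d$ is large enough in terms of the parameters.

**(a)** If $\epsilon^2\le L\Delta/5$ and $R\le c\,\mathcal R/\log N$, then some instance satisfying the hypotheses of Theorem 1 has $\mathbb E\|G(\hat z)\|^2>\epsilon^2$.

**(b)** If $R\ge1$ and $s/\sqrt{NR}\le LB$, then some instance satisfying Assumptions 1–4, with convex $f_i$, $h=0$ and a minimizer within distance $B$ of $z^0$, has $\mathbb E\phi(\hat z)-\phi^*\ge c\,\mathcal E/\log^2N$.

The proof is in Appendix G. The logarithms affect only the terms containing a minimum in (4) and (6).

**Remark 2 (rounds for linear speedup).** Take $L=H=\sigma=B=1$ and $\delta=0$. Give each client $Q=KR$ gradients, with $N$ large and $N\le Q^3$. By Theorems 3 and 4, the number of rounds necessary and sufficient for error $O(1/\sqrt{NQ})$ is, up to logarithms,
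$$R\asymp(N^pQ)^{1/(3p+1)}.$$
For a Lipschitz Hessian this is $N^{2/7}Q^{1/7}$. The guarantee of FedAC requires $N^{1/2}Q^{1/6}$ rounds, and accelerated minibatch SGD requires $N^{1/4}Q^{1/4}$.

**Remark 3 (scope).** Part (a) uses a convex regularizer, namely an $\ell_1$ penalty with a box constraint. The non-convex subclass with $h=0$ may admit faster rates. No optimality is claimed for Theorem 2. The algorithms are tuned using the problem parameters.

## V. Conclusion

This paper determined the minimax round complexity of non-convex and convex composite FL at every order of smoothness, up to logarithms in $N$. The quantity $\Lambda(\sigma/\sqrt K)$ governs both cases. It is the accuracy to which one client can measure curvature in one round, and it is also the curvature that a noisy oracle can conceal for a round. The exact dependence on $\log N$, the unregularized non-convex case and adaptive probe widths remain open.

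## Appendix A. Relationship with Other Algorithms

*1) Estimators.* Balancing bias and noise in finite differences goes back to Kiefer and Wolfowitz, with higher-order versions due to Fabian [8]. Gradients at extrapolated points are used on a single machine in [9]–[11]. The unconstrained sample rates $\epsilon^{-7/2}$ and $\epsilon^{-3-1/p}$ appear in [10] and [11]. The tracker is the SARAH/SPIDER recursion [12] with (3) in place of same-sample differences.

*2) Federated structure.* The control variate follows SCAFFOLD [13], and running the local phase on one client follows [5], [6]. Algorithm 2 uses the local models of DANE [14] and a server correction of the kind used in accelerated stabilized DANE [15]. Its inner loop is Lan's accelerated method [16]. The new steps are to tune the probe width to one round of noise, which gives a relative-error oracle at all distances, and to keep its bias out of the momentum.

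*3) Hard instances.* Splitting a chain between clients is due to [17], and revealing a link with small probability is due to [18]. Links of bounded slope are used in [3], which already contains Theorem 4(b) for $\delta=0$ with $p=2$ or $H=\infty$. The proofs below do not rely on these results.

## Appendix B. Technical Lemmas

**Lemma 4 (standard facts).**

(a) If $\Phi$ is $\kappa$-strongly convex with minimizer $\zeta^+$, then $\Phi(\zeta^+)+\frac\kappa2\|\zeta-\zeta^+\|^2\le\Phi(\zeta)$ for all $\zeta$.

(b) Under Assumption 3, $\operatorname{prox}_{\alpha h}$ is Lipschitz with constant $(1-\alpha L)^{-1}=4/3$.

(c) If $\varphi^{(p-1)}$ is $A$-Lipschitz on $\mathbb R$, then
$$\Big|\varphi(\theta)-\sum_{j=0}^{p-1}\mathcal P_j(\theta)\varphi(j)\Big|\le\frac A{p!}\prod_{j=0}^{p-1}|\theta-j|.$$

(d) (Weighted Hardy inequality [19, Ch. IX].) For $\omega_k>0$ and $r_k\ge0$,
$$\sum_k\omega_k\Big(\frac{\sum_{j\le k}\omega_jr_j}{\sum_{j\le k}\omega_j}\Big)^2\le4\sum_k\omega_kr_k^2.$$

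All iterates have finite second moments, by induction using the Lipschitz continuity of the gradients and proximal mappings.

## Appendix C. Proofs of Lemmas 1 and 2

*Lemma 1.* The first and third cases of (3) are immediate. In the second, put $\theta=\|u\|/w\in(0,1)$. For a unit vector $v$, apply Lemma 4(c) to
$$\varphi(t)=\langle v,\nabla F(x+tw\,u/\|u\|)\rangle,\qquad A=Hw^p.$$
Interpolation is exact at $0$, and $\prod_j|\theta-j|\le\theta(p-1)!$. Hence the bias is at most $Hw^p\theta=Hw^{p-1}\|u\|$. By independence, the variance is at most
$$\frac{\sigma_F^2}n\sum_j(\mathcal P_j(\theta)-\mathcal P_j(0))^2\le\frac{C\sigma_F^2\theta^2}n.\qquad\blacksquare$$

*Lemma 2.* The first claim follows from $\sigma_F^2/(qn)\le r^2$. The second is trivial for $q=1$, so let $q\ge2$.

A probe along a move $u$ has conditional bias at most $\lambda(r)\|u\|$ and conditional variance at most $Cq\lambda(r)^2\|u\|^2$. The vector $\xi_j-\xi_{j'}$ is a sum of at most $q-1$ probe errors. Apply Cauchy–Schwarz to the biases and orthogonality to the martingale parts:
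$$\mathbb E\|\xi_j-\xi_{j'}\|^2\le Cq\lambda(r)^2\sum_{l=j'+1}^j\mathbb E\|x_l-x_{l-1}\|^2.$$
Each move occurs for at most $q-1$ indices $j$, and $q\le2(q-1)$. This proves the second claim. The number of replies is at most $pnJ+qn\lceil J/q\rceil\le(p+2)nJ$. $\blacksquare$

## Appendix D. Proofs of Theorems 1 and 2

It suffices to prove $\mathbb E\|G(\hat z)\|^2\le C\epsilon^2$, because replacing $\epsilon$ by $c\epsilon$ changes (4) by at most a constant factor.

**Parameters.** For a small constant $c_0\le1$, set
$$\Gamma=\delta+\frac LK+\min\Big\{\Lambda(s),\frac{\Lambda(\epsilon)s^2}{\epsilon^2}\Big\},\qquad S=\Big\lceil\frac{L\Delta}{\epsilon^2}\Big\rceil,\qquad M=\Big\lceil\frac{c_0L}{\Lambda(\epsilon)}\Big\rceil,$$
$$m=\min\{S,\lceil c_0L/\Gamma\rceil\}\le K,\qquad T=\lceil S/m\rceil.$$
The minimum in $\Gamma$ is its first entry if $s\ge\epsilon$, and its second otherwise.

The global tracker has period $q_0=\min\{T,\lceil M/m\rceil\}$ and accuracy $\epsilon$. The local tracker has $(q,r)=(m,s)$ if $s\ge\epsilon$, and $(q,r)=(\min\{m,M\},\epsilon)$ otherwise.

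If $M>1$, then $\Lambda(\epsilon)<L$, so $\Lambda(\epsilon)=\lambda(\epsilon)$. Likewise, $m>1$ and $s\ge\epsilon$ imply $\lambda(s)\le\Gamma$. Since $m(q_0-1)\le M-1$, we obtain
$$(m-1)\delta\le c_0L,\qquad m(q_0-1)\lambda(\epsilon)\le c_0L,\qquad(q-1)\lambda(r)\le c_0L. \tag{7}$$

**Gradient error.** Put $u^{t,k}=x^{t,k+1}-x^{t,k}$ and $U=\sum_{t,k}\mathbb E\|u^{t,k}\|^2$. Let $\xi^{t,k}=e^{t,k}-\nabla f_i(x^{t,k})$. The search direction differs from $\nabla f(x^{t,k})$ by
$$\eta^{t,k}=[v^t-\nabla f(z^t)]+[\xi^{t,k}-\xi^{t,0}]+[\nabla(f_i-f)(x^{t,k})-\nabla(f_i-f)(z^t)].$$
We bound the sum over $t,k$ of the expected squared norm of each bracket.

1. By Lemma 2 and $\|z^{t+1}-z^t\|^2\le m\sum_k\|u^{t,k}\|^2$, the first sum is at most $2mT\epsilon^2+Cm^2(q_0-1)^2\lambda(\epsilon)^2U$.
2. If $s\ge\epsilon$, the local tracker runs for a single period, so the second sum is at most $C(q-1)^2\lambda(r)^2U$. If $s<\epsilon$, the errors at the refresh points add at most $CmT\epsilon^2$.
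3. By Assumption 2, the third sum is at most $(m-1)^2\delta^2U$.

By (7), a small enough $c_0$ therefore gives
$$\sum_{t,k}\mathbb E\|\eta^{t,k}\|^2\le CmT\epsilon^2+4L^2U. \tag{8}$$

**Descent.** Drop the indices. The proximal subproblem is $3L$-strongly convex, so Lemma 4(a) gives
$$h(x+u)+\langle\nabla f(x)+\eta,u\rangle+\tfrac72L\|u\|^2\le h(x).$$
Adding the smoothness inequality for $f$ and using Young's inequality,
$$\phi(x+u)\le\phi(x)-2L\|u\|^2+\frac{\|\eta\|^2}{4L}.$$
Telescoping and applying (8) yield $L^2U\le L\Delta+CmT\epsilon^2$. By Lemma 4(b), $\|G(x)\|\le4L\|u\|+\frac43\|\eta\|$. Hence
$$\mathbb E\|G(\hat z)\|^2\le C\Big(\frac{L\Delta}{mT}+\epsilon^2\Big)\le C\epsilon^2.$$

**Cost.** There are $mT\le2S$ proximal mappings.

A local phase uses $O(m+m\sigma^2/(qr^2))$ queries. If $q=m$, this is $O(K)$ because $r\ge s$. Otherwise $s<\epsilon$ and $q=M<m$. Then $m/M\le2\Lambda(\epsilon)/\Gamma\le2\epsilon^2/s^2$, and the cost is again $O(K)$.

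Including the global tracker, the number of rounds is
$$O\Big(T+\frac T{q_0}\cdot\frac{s^2}{N\epsilon^2}\Big).$$
Finally, $T=O(1+\Delta\Gamma/\epsilon^2)$ and $T/q_0\le1+Tm/M=O(1+\Delta\Lambda(\epsilon)/\epsilon^2)$. This proves Theorem 1. $\blacksquare$

**Theorem 2.** For each $j\ge0$ with $\Delta_j=2^{-j}\Delta>\Delta'$, apply Theorem 1 from the previous output, with gap bound $\Delta_j$ and $\epsilon_j^2=\mu\Delta_j$. By the PL condition, the new expected gap is at most $\Delta_j/2$. The number of rounds in stage $j$ is
$$O\Big(1+\frac{\delta+L/K+\Lambda(s)}\mu+\frac{s^2}{N\mu\Delta_j}\Big(1+\frac{\Lambda(\epsilon_j)}\mu\Big)\Big).$$
Since $\Lambda(\epsilon_j)\le\Lambda(\sqrt{\mu\Delta'})\sqrt{\Delta_j/\Delta'}$, the last terms sum geometrically. $\blacksquare$

## Appendix E. Proof of Lemma 3

Drop the index $i$, and note that $b\ge C_0\Gamma\tau/2$. The function $P$ is convex and $L\tau$-smooth. Let $\ell_k$ be its tangent at $\hat\zeta_k$, and set
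$$\ell=\sum_k\omega_k\ell_k,\qquad V=\sum_k\omega_k\|\zeta_k-z\|^2,\qquad\eta_k=d_k-\nabla P(\hat\zeta_k).$$
Since $\bar\zeta_m=\sum_k\omega_k\zeta_k$ and $\sum_k\omega_k=1$, we have $V\ge\|\bar\zeta_m-z\|^2$.

**The pathwise inequality.** Put $A_k=k(k+1)/2$. Smoothness, convexity and $A_k\theta_k^2\le2$ give
$$A_kP(\bar\zeta_k)\le A_{k-1}P(\bar\zeta_{k-1})+k\,\ell_k(\zeta_k)+L\tau\|\zeta_k-\zeta_{k-1}\|^2.$$
Sum over $k$ and use $L\tau/A_m\le2\Gamma\tau\le b/4$:
$$P(\bar\zeta_m)\le\sum_k\omega_k\ell_k(\zeta_k)+\frac b4\sum_k\|\zeta_k-\zeta_{k-1}\|^2. \tag{9}$$
For $\zeta\in\operatorname{dom}h$, Lemma 4(a) gives
$$\begin{aligned}&\omega_k\Big[\langle g+d_k,\zeta_k-\zeta\rangle+h(\zeta_k)-h(\zeta)+\tfrac b2\|\zeta_k-z\|^2-\tfrac b2\|\zeta-z\|^2\Big]\\&\qquad\le\tfrac b2\big[\|\zeta-\zeta_{k-1}\|^2-\|\zeta-\zeta_k\|^2-\|\zeta_k-\zeta_{k-1}\|^2\big].\end{aligned}$$
Sum these inequalities, add (9), and use the convexity of $h$. The left side of (5) is then at most
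$$\ell(\zeta)+h(\zeta)+b\|\zeta-z\|^2+\sum_k\omega_k\langle\eta_k,\zeta-\zeta_k\rangle-\frac b4\sum_k\|\zeta_k-\zeta_{k-1}\|^2.$$
Write $\zeta-\zeta_k=(\zeta-z)+(z-\zeta_{k-1})+(\zeta_{k-1}-\zeta_k)$. Young's inequality on the first and third parts proves (5) with
$$Z=\frac1{4b}\Big\|\sum_k\omega_k\eta_k\Big\|^2+\frac1b\sum_k\omega_k^2\|\eta_k\|^2+\sum_k\omega_k\langle\eta_k,z-\zeta_{k-1}\rangle.$$

**The expectation of $Z$.** We use $\omega_k\le2/m$ and $\sigma^2/n\le ms^2$.

In the plain setting, the $\eta_k$ are martingale differences of variance at most $2ms^2$. Thus $\mathbb EZ\le Cs^2/b$.

In the wide setting with $m=1$, we have $\hat\zeta_1=z$, so $Z=0$. If $m>1$, then $\Gamma<L$ and hence $\lambda(s)\le\Gamma$. By Lemma 1, $\eta_k$ has conditional bias at most $\Gamma\tau\|\hat\zeta_k-z\|$ and conditional variance at most $Cm\Gamma^2\tau^2\|\hat\zeta_k-z\|^2$.

Since $\zeta_0=\bar\zeta_0=z$ and $\omega_k\le2\omega_{k-1}$ for $k\ge2$, Lemma 4(d) gives
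$$\sum_k\omega_k\|\zeta_{k-1}-z\|^2\le2V,\qquad\sum_k\omega_k\|\bar\zeta_{k-1}-z\|^2\le8V.$$
Consequently, $\sum_k\omega_k\|\hat\zeta_k-z\|^2\le10V$.

Separating biases from martingale parts bounds the expectations of the first two terms of $Z$ by $C\Gamma^2\tau^2\mathbb EV/b$. Only the bias contributes to the third term, which Cauchy–Schwarz bounds by $C\Gamma\tau\mathbb EV$. For large $C_0$, the total is at most $\frac b4\mathbb EV$. $\blacksquare$

## Appendix F. Proof of Theorem 3

Fix an iteration, and let $x^*$ be the given minimizer. Let $\bar z,\bar v,\bar V,\bar Z$ be the client averages of $z_i,v_i,V_i,Z_i$. Define
$$\mathcal L(\zeta)=\frac{f(y)}\tau+\langle\nabla f(y),\zeta-z\rangle+\frac1N\sum_i\ell_i(\zeta).$$
Because $\ell_i\le P_i$,
$$\tau\mathcal L(x^*)\le f((1-\tau)x+\tau x^*)\le(1-\tau)f(x)+\tau f(x^*). \tag{10}$$
The slope of $\mathcal L$ is the weighted average of the true gradients at the points used in the $v_i$. Therefore $\xi'=\bar v-\nabla\mathcal L$ has mean zero given the local runs, and $\mathbb E\|\xi'\|^2\le2s^2/N$. Also, $\xi=g-\nabla f(y)$ satisfies $\mathbb E\|\xi\|^2\le s^2/N$.

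Put $x_i=(1-\tau)x+\tau z_i$. By Assumption 2,
$$\frac{f(x_i)}\tau\le\frac{f(y)}\tau+\langle\nabla f(y),z_i-z\rangle+P_i(z_i)+\frac{\delta\tau}2V_i.$$
Insert (5) with $\zeta=z^t$ and average over the clients. Use $\delta\tau\le b/4$ and
$$\langle\xi,z^t-\bar z\rangle\le b\|z^t-z\|^2+\frac b8\bar V+\frac3b\|\xi\|^2.$$
This gives
$$\frac1N\sum_i\Big[\frac{f(x_i)}\tau+h(z_i)\Big]\le\mathcal L(z^t)+h(z^t)+3b\|z^t-z\|^2+W, \tag{11}$$
where $W=\bar Z-\frac b4\bar V+\frac3b\|\xi\|^2$. By Lemma 3, $\mathbb EW\le C\varsigma^2/b$.

The point $z^t$ minimizes $\langle\bar v,\cdot\rangle+h+4b\|\cdot-z\|^2$. Lemma 4(a) and Young's inequality yield
$$\begin{aligned}\mathcal L(z^t)+h(z^t)+3b\|z^t-z\|^2\le{}&\mathcal L(x^*)+h(x^*)+4b\big(\|x^*-z\|^2-\|x^*-z^t\|^2\big)\\&+\langle\xi',x^*-z\rangle+\frac{\|\xi'\|^2}{4b}.\end{aligned} \tag{12}$$
By convexity, $\phi(x^t)$ is at most $(1-\tau)h(x)$ plus $\tau$ times the left side of (11). Write $E_t=\mathbb E\phi(x^t)-\phi^*$ and $D_t=\mathbb E\|x^*-z^t\|^2$. Combining (10)–(12),
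$$E_t\le(1-\tau)E_{t-1}+4b\tau(D_{t-1}-D_t)+C\tau\varsigma^2/b.$$
Multiply by $t(t+1)/2$, substitute $b=\beta/t$, and telescope:
$$\frac{T(T+1)}2E_T\le4\beta B^2+\frac{CT^3\varsigma^2}\beta,\qquad\text{so}\qquad E_T=O\Big(\frac{\Gamma B^2}{T^2}+\frac{\varsigma B}{\sqrt T}\Big).$$
Since $\Gamma\ge L/K^2$, we have $m\le K$ and $mn\le2K$. Step 2 uses at most $(p+1)mn$ queries, so an iteration takes at most $2p+3$ rounds. The two settings give the two entries of the minimum in (6). $\blacksquare$

## Appendix G. Proof of Theorem 4

Take $z^0=0$ throughout.

### 1) A two-point bound

Let $h=0$ and $f_i(x)=\frac\mu2\|x\|^2\pm gx_1$, with the same sign for all clients. Add Gaussian noise of variance $\sigma^2$ to the first coordinate of each reply. The two transcript laws have KL divergence at most $2NKRg^2/\sigma^2$.

If $NKRg^2\le\sigma^2/4$, Pinsker's inequality bounds their total variation distance by $1/2$. For one of the signs, the output then satisfies $\pm\hat z_1\ge0$ with probability at least $1/4$. On that event, the gradient norm is at least $g$ and the gap is at least $g^2/(2\mu)$.

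For (a), take $\mu=L$ and $g=3\epsilon$. The initial gap is at most $\Delta$, so a successful algorithm needs $R>s^2/(36N\epsilon^2)$. As $R$ is an integer,
$$R\ge c\Big(1+\frac{s^2}{N\epsilon^2}\Big). \tag{13}$$
For (b), take $g=s/(2\sqrt{NR})$ and $\mu=g/B\le L$. The expected gap is at least $csB/\sqrt{NR}$.

### 2) Chains in hidden coordinates

Fix $J\ge1$ and $a,\gamma,w>0$. Use one of the links
$$\psi_{\rm a}(u,v)=-\gamma w^2\sin\frac uw\sin\frac vw,\qquad\psi_{\rm b}(u,v)=\gamma w^2\Big(\sqrt{1+(u-v)^2/w^2}-1\Big).$$
Both satisfy $\nabla\psi(0,0)=0$ and $\|\nabla^k\psi\|\le C\gamma w^{2-k}$ for $1\le k\le p+1$. For $y\in\mathbb R^J$, set $y_0=a$ and
$$F_i(y)=\sum_{j=1}^J\kappa_{ij}\,\psi(y_{j-1},y_j).$$
*Shared* weights are $\kappa_{ij}=1$. For *split* weights, divide the clients into two groups whose sizes differ by at most one. One group holds only the odd links and the other only the even links, each with weight $N/(\text{group size})\le3$.

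In both cases the average $F$ of the $F_i$ has unit weights. Links of equal parity involve disjoint coordinates, so
$$\|\nabla^kF_i\|\le C\gamma w^{2-k}\qquad(2\le k\le p+1). \tag{14}$$

Choose a uniformly random injection $\iota:[J]\to[d]$ and put $y_j(x)=x_{\iota(j)}$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Define
$$f_i(x)=\chi(x)F_i(y(x))+\frac\nu2\|x\|^2,\qquad\chi(x)=\chi_0(\|x\|^2/\varrho^2),\qquad 0\le\nu\le L/2.$$
Each $F_i$ is Lipschitz. Hence, in the Leibniz expansion of $\nabla^kf_i$ for $2\le k\le p+1$, every term that differentiates $\chi$ tends to zero as $\varrho\to\infty$, uniformly in $x$ and $d$. In particular, with the link $\psi_{\rm b}$ and $\nu>0$, each $f_i$ is convex for large $\varrho$.

We use three families. The probability $\pi$ and the progress bound $\bar P$ appear in Lemma 5 below.

| Family | Weights | $\gamma$ | $w$ | $\pi$ | $\bar P$ |
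|---|---|---|---|---|---|
| I | shared | $cL$ | large, at least $a$ | $1$ | $K$ |
| II (if $\delta>0$) | split | $c\delta$ | large, at least $a$ | $1$ | $1$ |
| III($r$) | shared | $c\Lambda(r)$ | $64r/\gamma$ | $\min\{1,Cr^2/\sigma^2\}$ | $C\min\{Nr^2/s^2,\ r^2/s^2+\log N\}$ |

By (14), Assumptions 1 and 2 hold for small $c$ and large $\varrho$. For the higher-order condition, a large $w$ suffices in families I and II. In family III, use $\gamma w^{1-p}\le\gamma^pr^{1-p}\le c^pH$.

**Lemma 5.** Suppose that $4R\bar P\le J$. For small enough $\eta>0$, and then large enough $d$, there is an oracle satisfying Assumption 4 with the following property. With probability at least $1/2$, including the choice of $\iota$, the output of any $R$-round algorithm satisfies
$$\|\hat z\|\ge2\varrho\qquad\text{or}\qquad|y_J(\hat z)|\le\eta.$$

*Proof. The oracle.* For a query $x$, let $j(x)$ be the largest $j\in[J]$ with $|y_j(x)|>\eta$, or $0$ if there is none. Obtain $\hat y$ from $y(x)$ by setting all later entries to zero.

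The vector $\nabla F_i(\hat y)$ vanishes beyond coordinate $j(x)+1$. If that coordinate exists, it has size at most $C\gamma w$, and it is zero when $\kappa_{i,j(x)+1}=0$. Multiply it by $\mathsf b/\pi$, where $\mathsf b$ is a fresh Bernoulli($\pi$) coin. Embed the resulting vector into $\mathbb R^d$ through $\iota$ and call it $v$. The preliminary reply is
$$\chi(x)v+F_i(\hat y)\nabla\chi(x)+\nu x.$$
By the choice of $\pi$, its variance is at most $\sigma^2/2$. Since $\|y(x)-\hat y\|\le\eta\sqrt J$, its bias has norm at most $A\eta$, where $A$ does not depend on $x$, $d$ or $\eta$.

Independently, with probability $\eta$, subtract $1/\eta$ times the bias. This makes the reply unbiased and adds variance at most $A^2\eta$. For small $\eta$, Assumption 4 holds, and with probability at least $0.99$ the correction never occurs during the run.

*Progress.* Give each client a counter, initially $0$. After a query made with counter $j<J$, increase the counter by one if $\mathsf b=1$ and $\kappa_{i,j+1}\ne0$. At each communication, replace all counters by their maximum. We may assume that every client makes exactly $K$ queries per round, so the counters depend only on the coins.

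The increase per round is at most $K$ in family I and at most $1$ in family II. In family III it is at most the maximum of $N$ Binomial($K,\pi$) variables. The expectation of this maximum is at most $NK\pi$. By the exponential moment bound, it is also at most $\log N+(e-1)K\pi$.

Thus the expected increase per round is at most $\bar P$. By Markov's inequality, the final counter is below $J$ with probability at least $3/4$.

*Hidden coordinates cannot be guessed.* Consider a simulated run without corrections, in which $j(x)$ is computed using only indices up to the current counter. Condition on the coins and on the algorithm's randomness. By induction, a query or output produced with counter $j$ depends only on $\iota(1),\dots,\iota(j)$.

A point of norm below $2\varrho$ has at most $4\varrho^2/\eta^2$ coordinates exceeding $\eta$ in magnitude. Hence the probability that some such query or output has $|y_l|>\eta$ for an index $l$ beyond its counter is at most
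$$\frac{4(NKR+1)J\varrho^2}{\eta^2(d-J)},$$
which is below $0.01$ for large $d$. Queries of norm at least $2\varrho$ always return $\nu x$.

Outside these failure events, the real and simulated runs coincide and the final counter is below $J$. The claim follows. $\blacksquare$

We take $\eta<a/2$ below. Averaging over $\iota$ then produces a fixed hard instance.

### 3) Proof of (a)

Use $\psi_{\rm a}$ with $\nu=0$, $a=64\epsilon/\gamma$ and $J=\lfloor\Delta/(\gamma a^2)\rfloor$. Let $h(x)=4\epsilon\|x\|_1$ on $[0,a]^d$, and $h=\infty$ elsewhere. In family III take $r\ge\epsilon$, so that $w\ge a$ in every family. Suppose for now that $J\ge1$. Then $\phi(0)=0$ and $\phi\ge-\gamma a^2J\ge-\Delta$.

We claim that $\|G(x)\|\ge2\epsilon$ for every $x\in[0,a]^d$ that satisfies the conclusion of Lemma 5. Note that the proximal mapping subtracts $4\alpha\epsilon$ from each coordinate and clips to $[0,a]$.

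*Case $\|x\|\ge\varrho$.* Consider the coordinates outside the image of $\iota$. Since $F$ is bounded, $\nabla f$ restricted to them has norm at most $\epsilon$ for large $\varrho$. Without this contribution, the corresponding entries of $G$ would be $\min\{x_l/\alpha,4\epsilon\}$. The restriction of $x$ to these coordinates has norm at least $\varrho-a\sqrt J$, so for large $\varrho$ those entries have norm at least $4\epsilon$. Hence $\|G(x)\|\ge3\epsilon$.

*Case $\|x\|<\varrho$.* Here $\chi=1$ and $y_J<a/2$. Let $j$ be the first index with $y_j<a/2$, so that $y_{j-1}\ge a/2$. On $[0,1]$ we have $\cos t\ge1/2$ and $\sin t\ge t/2$. Therefore
$$\partial_jF(y)\le-\gamma w\cos\frac{y_j}w\sin\frac{y_{j-1}}w\le-\frac{\gamma a}8=-8\epsilon.$$
Coordinate $\iota(j)$ of $G(x)$ thus has magnitude at least $\min\{4\epsilon,a/(2\alpha)\}=4\epsilon$. This proves the claim.

By Lemma 5, an algorithm with $\mathbb E\|G(\hat z)\|^2\le\epsilon^2$ on all instances must satisfy $J\le4R\bar P$. This inequality is trivial if $J=0$. Since $\Delta\gamma/(4096\epsilon^2)<J+1$, it follows that
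$$\frac{\Delta\gamma}{\epsilon^2\bar P}\le C\Big(R+\frac1{\bar P}\Big), \tag{15}$$
and (15) remains valid with any larger value in place of $\bar P$. Apply it four times:

- Family I gives the term $\Delta L/(K\epsilon^2)$.
- Family II gives the term $\Delta\delta/\epsilon^2$.
- Family III($\epsilon$), with $\bar P=CN\epsilon^2/s^2$, gives the term $\Delta\Lambda(\epsilon)s^2/(N\epsilon^4)$.
- Family III($r$), with $r=\max\{s,\epsilon\}$ and $\bar P=C(r^2/s^2)\log N$, gives the last term of (4) divided by $\log N$.

In each case $1/\bar P=O(R)$ by (13). Together with (13), these bounds prove (a).

### 4) Proof of (b)

Use $\psi_{\rm b}$ with $h=0$, $J=\lceil4R\bar P\rceil$ and $a=B/\sqrt J$. Then $F\ge0$, with equality at $y=(a,\dots,a)$.

If $|y_J|\le a/2$, the consecutive differences sum to at least $a/2$. Jensen's inequality and $\sqrt{1+t^2}-1\ge\frac13\min\{t^2,|t|\}$ give
$$F(y)\ge E_0:=c\min\Big\{\frac{\gamma B^2}{J^2},\frac{\gamma wB}{\sqrt J}\Big\}.$$
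Choose $0<\nu\le\min\{L/2,E_0/B^2\}$. Then take $\varrho$ large enough for convexity and for $\nu\varrho^2/2\ge E_0$.

We have $f(x)\ge\frac\nu2\|x\|^2$ and $\min f\le\frac\nu2B^2\le E_0/2$. Hence a minimizer lies within distance $B$ of the origin. Every output described by Lemma 5 has $f(\hat z)\ge E_0$: this follows from the quadratic term if $\|\hat z\|\ge\varrho$, and from $\chi=1$ otherwise. The expected gap is therefore at least $E_0/4$.

Families I, II and III($s$) give, respectively,
$$\frac{cLB^2}{K^2R^2},\qquad\frac{c\delta B^2}{R^2},\qquad c\min\Big\{\frac{\Lambda(s)B^2}{R^2\log^2N},\frac{sB}{\sqrt{R\log N}}\Big\}.$$
Together with the two-point bound, these prove (b). $\blacksquare$
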